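# Rank-One Averaging of Latent Task Assignments: An Elementary Proof of the GBDSP Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main learning guarantee for Generalized Block-Diagonal Structure Pursuit (GBDSP) is a generalization bound in terms of the trace and the top eigenvalue of the empirical covariance [Yang et al., 2019, Thm.3]. Its proof invokes a chain rule for Gaussian averages, which rests on Talagrand's majorizing measure theorem. We give a short proof whose only imported tool is McDiarmid's inequality. Since the columns of an assignment matrix are probability vectors, one random sign vector expresses the structured part of the model as an average of rank-one matrices. Symmetrization and scalar contraction, which are needed anyway to handle the loss, then finish the argument. We obtain the full theorem with explicit constants, and the latent dimension disappears from the bound.

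## 1 Introduction

Multi-Task Learning (MTL) fits several predictors together so that each can benefit from the data of the others. In latent task models, the parameter matrix is factorized as $W=LS$, where $L$ holds a shared basis and $S$ assigns basis elements to tasks. GBDSP [Yang et al., 2019] keeps $S$ close to a scaled transport plan and pushes that plan toward block-diagonal form. We take its generalization bound, Thm.3 of that paper, as the main theorem: it is the statistical guarantee of the method, and the one result there whose proof needs deep machinery. The two theorems on block structure are discussed in Appendix C.

The difficulty is that the bound must hold uniformly over both factors. Earlier work approaches this from two directions. The first treats $L$ and $S$ as two layers and separates them by the chain rule of [Maurer, 2014], as in [Maurer et al., 2016, Yang et al., 2019]. This avoids logarithmic factors, but it needs majorizing measures and generic chaining. The recent direct proof of the linear chain rule [Bednorz et al., 2026] still uses the majorizing measure theorem, while the chain rule of [Tripuraneni et al., 2020] loses logarithms. The second direction uses matrix concentration [Maurer and Pontil, 2013] or a union bound over the possible $S$ [Maurer et al., 2014]. The constants become explicit, but the resulting bounds carry logarithmic factors that the GBDSP bound does not allow.

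In this paper, we remove the latent layer by a deterministic identity before estimating anything. The ingredients have clear precedents. Reducing a factorized class to rank-one matrices is the idea behind the use of Grothendieck's inequality in [Srebro and Shraibman, 2005]. A rank-one multi-task class is analyzed by concentration in [Maurer et al., 2014], under the name of the sharing norm. The closest argument comes from mean estimation, where [Hopkins, 2020, Cherapanamjeri et al., 2019] compare a semidefinite program with a $2\to1$ norm via [Nesterov, 1998], and bound that norm by symmetrization and contraction. Our contribution is to show that the same norm controls GBDSP, through a one-line comparison with constant 1. This replaces the chain rule and strengthens the theorem.

## 2 Rank-One Averaging of Latent Task Assignments

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. The $t$-th column of $A$ is $A^{(t)}$. For a positive semi-definite $C$, $\|C\|_1$ is the trace and $\|C\|_\infty$ is the largest eigenvalue. The symbols $\varepsilon,\sigma,\eta$ denote families of independent uniform signs, independent of each other and of the data. A subscript on $\mathbb E$ indicates the only variables being averaged.

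### 2.1 Model Formulation

There are $T$ tasks with $n$ examples each. The examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$ are independent, and those of task $t$ have law $\mu_t$. For $L\in\mathbb R^{d\times k}$ and $S\in\mathbb R^{k\times T}$, the empirical risk, the risk and their gap are¹

$$
\hat{\mathcal R}(L,S)=\frac1{nT}\sum_{t,i}\ell\big(y_{ti},\langle LS^{(t)},x_{ti}\rangle\big),\qquad
\mathcal R=\mathbb E\hat{\mathcal R},\qquad \Delta=\mathcal R-\hat{\mathcal R}.
$$

The empirical covariance is $C=\frac1{nT}\sum_{t,i}x_{ti}x_{ti}^\top$.

Let $\Pi$ be the set of nonnegative $k\times T$ matrices with row sums $1/k$ and column sums $1/T$. For $S^\ddagger\in\Pi$, let $\mathrm{Lap}(S^\ddagger)$ be the Laplacian of the bipartite graph with edge weights $S^\ddagger_{ij}$. Given a number of groups $K$, let $\mathcal M$ be the set of symmetric matrices $U$ of order $k+T$ with $0\preceq U\preceq I$ and $\operatorname{tr}U=K$. For fixed radii² $\xi_1,\xi_2,\xi_3$, the GBDSP class $\mathcal H$ consists of the pairs $(L,S)$ such that, for some $S^\ddagger\in\Pi$ and $U\in\mathcal M$,

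$$
\|L\|_F^2\le\xi_1,\qquad \|S-TS^\ddagger\|_F^2\le\xi_2,\qquad \langle \mathrm{Lap}(S^\ddagger),U\rangle\le\xi_3 .
$$

We assume that $\mathcal H$ is nonempty, since otherwise there is nothing to prove.

### 2.2 Reduction

The columns of $P=TS^\ddagger$ are probability vectors, so $P^\top\eta\in[-1,1]^T$ for every $\eta\in\{\pm1\}^k$. Since $\mathbb E\,\eta\eta^\top=I$,

$$
LP=\mathbb E_\eta\,(L\eta)(P^\top\eta)^\top. \tag{1}
$$

Each term of this average is a model with a single latent task $L\eta$ and coefficients in $[-1,1]$. The correlation of such models with a matrix $Z=[z_1,\dots,z_T]\in\mathbb R^{d\times T}$ is measured by

$$
\rho(Z)=\max_{\|v\|\le1}\sum_{t=1}^T|\langle v,z_t\rangle| ,
$$

the $2\to1$ norm of $Z^\top$. This leads to the first proposition.

**Proposition 1.** *For every $(L,S)\in\mathcal H$ and every $Z\in\mathbb R^{d\times T}$,*

$$
\langle LS,Z\rangle\le\sqrt{\xi_1}\,\Big(\rho(Z)+\sqrt{\xi_2}\,\|Z\|_F\Big).
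$$

See Appendix A.1 for the proof. Only a supremum over one vector $v$ is left, and second moments suffice to control it.

**Proposition 2.** *Let $z_1,\dots,z_T$ be independent random vectors with finite second moments, and let $\Sigma=\sum_t\mathbb E\,z_tz_t^\top$. Then*

$$
\mathbb E\|Z\|_F\le\sqrt{\|\Sigma\|_1},\qquad
\mathbb E\rho(Z)\le\sqrt{T\|\Sigma\|_\infty}+2\sqrt{\|\Sigma\|_1}.
$$

See Appendix A.2 for the proof, which is the argument of [Hopkins, 2020, Cherapanamjeri et al., 2019] without the assumption of identical distributions.

### 2.3 Theoretical Analysis

Applying the two propositions to $z_t=\sum_i\varepsilon_{ti}x_{ti}$ gives the generalization bound.

**Theorem 1.** *Let $\ell(y,\cdot)$ take values in $[0,M]$ and be $M\phi$-Lipschitz for every $y$, and let $0<\delta<1$. With probability at least $1-\delta$, every $(L,S)\in\mathcal H$ satisfies*

$$
\frac\Delta M\le 2\phi\big(2+\sqrt{\xi_2}\big)\sqrt{\frac{\xi_1\|C\|_1}{nT}}
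+2\phi\sqrt{\frac{\xi_1\|C\|_\infty}{n}}
+\sqrt{\frac{9\ln(1/\delta)}{2nT}}. \tag{2}
$$

*In particular, with $\aleph=1+\sqrt{\xi_2}$, $\kappa_1=4$ and $\kappa_2=1$,*

$$
\frac\Delta M\le \kappa_1\phi\aleph\sqrt{\frac{\xi_1k\|C\|_1}{nT}}
+2\kappa_2\phi\aleph\sqrt{\frac{\xi_1\|C\|_\infty}{n}}
+\sqrt{\frac{9\ln(2/\delta)}{2nT}}. \tag{3}
$$

See Appendix B.1 for the proof. Eq.(3) is Thm.3 of [Yang et al., 2019], where $\kappa_1,\kappa_2$ are unspecified. Eq.(2) also saves a factor $\sqrt k$ in the first term and a factor $\aleph$ in the second. Thus the cost of relaxing the constraint $S=TS^\ddagger$ appears only in the $(nT)^{-1/2}$ term.

The original proof passes through a larger class, in which the columns of $S$ are only bounded in Euclidean norm. Replacing the signs $\eta$ by Gaussians covers that class too.

**Theorem 2.** *Let $\ell$ and $\delta$ be as in Thm.1, and fix $B>0$. With probability at least $1-\delta$, every $(L,S)$ with $\|L\|_F^2\le\xi_1$ and $\max_t\|S^{(t)}\|\le B$ satisfies*

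$$
\frac\Delta M\le\sqrt{2\pi}\,\phi B\left(2\sqrt{\frac{\xi_1\|C\|_1}{nT}}+\sqrt{\frac{\xi_1\|C\|_\infty}{n}}\right)+\sqrt{\frac{9\ln(1/\delta)}{2nT}}.
$$

See Appendix B.2 for the proof. This extension is not needed for Thm.1.

## 3 Comparative Study

The only earlier route to Eq.(3) that we know goes through the chain rule. The table compares the two proofs with the cited results unfolded.

| Step | Chain rule proof | Present proof |
|---|---|---|
| From the risk to a complexity | McDiarmid, symmetrization, passage to Gaussians | McDiarmid, symmetrization |
| Removing the loss | Gaussian contraction | Scalar contraction |
| Separating $L$ from $S$ | Gaussian concentration, generic chaining, majorizing measure theorem | Identity (1) |
| Remaining estimates | A Gaussian average, a diameter, a Lipschitz constant, an average of Lipschitz quotients | Symmetrization and contraction again, two second moments |

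Using [Bednorz et al., 2026] for the chain rule keeps all three tools in the third row. In our proof, that step is the single display in Appendix A.1. We also prove symmetrization and contraction below, so the whole argument can be checked from McDiarmid's inequality.

## 4 Conclusion

A soft latent task assignment is an average of models with one latent task. This observation reduces the GBDSP generalization bound to the standard tools for a single linear predictor. It proves the theorem at full strength, with constants $\kappa_1=4$ and $\kappa_2=1$, and removes its dependence on the latent dimension.

## Footnotes

¹ The displayed risks in [Yang et al., 2019] omit the factor $1/n$. Their Lem.1, from which their bound is derived, concerns the averaged risks used here.

² As in the original proof, the radii do not depend on the sample. They are motivated there by the initial objective value. For a fixed initialization, that value has a deterministic upper bound because the loss is bounded.

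# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

*Proof.* Let $S^\ddagger$ witness $(L,S)\in\mathcal H$, and put $P=TS^\ddagger$. By Eq.(1) and $|(P^\top\eta)_t|\le1$,

$$
\langle LP,Z\rangle=\mathbb E_\eta\sum_t(P^\top\eta)_t\,\langle L\eta,z_t\rangle
\le\rho(Z)\,\mathbb E_\eta\|L\eta\|\le\rho(Z)\sqrt{\xi_1},
$$

where the last step uses $\mathbb E\|L\eta\|^2=\|L\|_F^2$. By Cauchy–Schwarz, $\langle L(S-P),Z\rangle\le\sqrt{\xi_1\xi_2}\,\|Z\|_F$. Add the two bounds. $\square$

### A.2 Proof of Proposition 2

We first recall three textbook facts, with their usual proofs [Ledoux and Talagrand, 1991, Bartlett and Mendelson, 2002, Meir and Zhang, 2003]. The one result we quote is the following inequality of [McDiarmid, 1989]. If $F$ is a function of $m$ independent variables, and changing any one of them changes $F$ by at most $c$, then

$$
\mathbb P(F>\mathbb EF+s)\le e^{-2s^2/(mc^2)}\qquad(s>0).
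$$

**Lemma 1.** *Let $f_1,\dots,f_m$ be independent random continuous functions on a nonempty subset $\Theta$ of a Euclidean space, with $\mathbb E\sup|f_j|<\infty$. All suprema are over $\Theta$, and $\sigma$ is independent of the $f_j$.*

*(a) (Symmetrization) For either choice of sign,*

$$\mathbb E\sup\Big[\pm\sum_j(f_j-\mathbb Ef_j)\Big]\le2\,\mathbb E\sup\sum_j\sigma_jf_j.$$

*(b) (Contraction) Fix bounded realizations of the $f_j$. If bounded functions $g_j$ satisfy $|f_j(\theta)-f_j(\theta')|\le|g_j(\theta)-g_j(\theta')|$ for all $j,\theta,\theta'$, then*

$$\mathbb E_\sigma\sup\sum_j\sigma_jf_j\le\mathbb E_\sigma\sup\sum_j\sigma_jg_j.$$

*(c) If every $f_j$ takes values in $[0,1]$, then with probability at least $1-\delta$,*

$$\sup\sum_j(\mathbb Ef_j-f_j)\le2\,\mathbb E_\sigma\sup\sum_j\sigma_jf_j+\sqrt{9m\ln(1/\delta)/2}.$$

*Proof.* By continuity, the suprema may be taken over a countable dense set, so they are measurable.

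(a) Let $(f_j')$ be an independent copy of $(f_j)$. By Jensen's inequality and the symmetry of the independent differences $f_j-f_j'$, the left side is at most $\mathbb E\sup\sum_j\sigma_j(f_j-f_j')$. Split this supremum into two, which have the same expectation.

(b) For any bounded $h$,

$$
2\,\mathbb E_{\sigma_j}\sup(h+\sigma_jf_j)=\sup_{\theta,\theta'}\big[h(\theta)+h(\theta')+|f_j(\theta)-f_j(\theta')|\big].
$$

The absolute value may be inserted because $\theta$ and $\theta'$ can be exchanged. The right side does not decrease when $f_j$ is replaced by $g_j$. Make this replacement for $j=1,\dots,m$ in turn, conditioning on the other signs and taking $h$ to be the sum of the other terms.

(c) Put $F=\sup\sum_j(\mathbb Ef_j-f_j)-2\,\mathbb E_\sigma\sup\sum_j\sigma_jf_j$. By (a), $\mathbb EF\le0$. Changing one $f_j$ changes $F$ by at most $1+2=3$. Apply McDiarmid's inequality. $\square$

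*Proof of Prop.2.* The first claim follows from $\mathbb E\|Z\|_F^2=\|\Sigma\|_1$. For the second, let $f_t(v)=|\langle v,z_t\rangle|$ on the unit ball. By Cauchy–Schwarz,

$$
\sum_t\mathbb Ef_t(v)\le\sqrt{T\,v^\top\Sigma v}\le\sqrt{T\|\Sigma\|_\infty}.
$$

By Lem.1(a), and then Lem.1(b) with $g_t(v)=\langle v,z_t\rangle$,

$$
\mathbb E\sup_{\|v\|\le1}\sum_t\big(f_t(v)-\mathbb Ef_t(v)\big)
\le2\,\mathbb E\Big\|\sum_t\sigma_tz_t\Big\|
\le2\Big(\sum_t\mathbb E\|z_t\|^2\Big)^{1/2}=2\sqrt{\|\Sigma\|_1}.
$$

Add the two bounds. $\square$

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

*Proof.* On $\Theta=\mathcal H$, define

$$
f_{ti}(L,S)=\ell\big(y_{ti},\langle LS^{(t)},x_{ti}\rangle\big)/M,\qquad
g_{ti}(L,S)=\phi\,\langle LS^{(t)},x_{ti}\rangle,
$$

and put $z_t=\sum_i\varepsilon_{ti}x_{ti}$. By Lem.1(c) and Lem.1(b), with probability at least $1-\delta$,

$$
\sup_{\Theta}\frac\Delta M\le\frac{2\phi}{nT}\,\mathbb E_\varepsilon\sup_{\Theta}\langle LS,Z\rangle+\sqrt{\frac{9\ln(1/\delta)}{2nT}}. \tag{4}
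$$

For a fixed sample, the $z_t$ are independent and $\sum_t\mathbb E_\varepsilon z_tz_t^\top=nTC$. Prop.1 and Prop.2 therefore give

$$
\mathbb E_\varepsilon\sup_{\mathcal H}\langle LS,Z\rangle\le\sqrt{\xi_1}\Big(\big(2+\sqrt{\xi_2}\big)\sqrt{nT\|C\|_1}+T\sqrt{n\|C\|_\infty}\Big).
$$

Substituting into Eq.(4) proves Eq.(2). Eq.(3) follows because $2(2+\sqrt{\xi_2})\le4\aleph$, $\aleph\ge1$ and $k\ge1$. $\square$

### B.2 Proof of Theorem 2

*Proof.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$, so that $\|a\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,a\rangle|$ for every $a$. The classical computation behind the little Grothendieck inequality gives

$$
\langle LS,Z\rangle\le B\sum_t\|L^\top z_t\|
=B\sqrt{\pi/2}\;\mathbb E_\gamma\sum_t|\langle L\gamma,z_t\rangle|
\le B\sqrt{\pi\xi_1/2}\;\rho(Z).
$$

Eq.(4) holds with $\Theta$ equal to the present class, by the same derivation. Insert this estimate and apply Prop.2 with $\Sigma=nTC$. $\square$

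## C Remarks on the Block Structure Theorems

Nothing in this appendix is used above.

**The spectral characterization.** For $S^\ddagger\in\Pi$, let $\chi$ be the largest number of blocks in a decomposition of $S^\ddagger$ as a direct sum of nonzero blocks, after permuting rows and columns. Thm.1 of [Yang et al., 2019] states that $\ker\mathrm{Lap}(S^\ddagger)$ has dimension $\chi$ and is spanned by the block indicators. This is the classical description of a Laplacian kernel [von Luxburg, 2007], and the classical argument applies directly.

For $w=(u,v)\in\mathbb R^k\times\mathbb R^T$,

$$
w^\top\mathrm{Lap}(S^\ddagger)\,w=\sum_{i,j}S^\ddagger_{ij}(u_i-v_j)^2 .
$$

So $w$ lies in the kernel exactly when $u_i=v_j$ whenever $S^\ddagger_{ij}>0$. The $\chi$ block indicators are therefore linearly independent kernel vectors. If a kernel vector were nonconstant on a block, its level sets would split that block further. Each part would be a nonzero block, since no row or column of $S^\ddagger$ vanishes. This contradicts the maximality of $\chi$, so the indicators span the kernel.

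**Structure recovery.** Let $\mathcal G$ be the true block pattern, and let $\omega=\sum_{(i,j)\notin\mathcal G}S^\ddagger_{ij}$. Let $\epsilon$ bound the infimum of $\|\mathrm{Lap}(S^\ddagger)-\mathrm{Lap}(S^\star)\|_F$ over $S^\star\in\Pi$ with support $\mathcal G$. For $k\le T$ and $\lambda_{K+1}>\lambda_K>0$, the first inequality in Thm.5 of [Yang et al., 2019] asserts that

$$
\omega\le\frac12\left(\xi_3+\frac{\sqrt{2/k+6/T}\;\epsilon}{\lambda_{K+1}}\right).
$$

Here the eigenvalues of $\mathrm{Lap}(S^\ddagger)$ are listed in increasing order, as the hypothesis requires.

This inequality is false as stated. Take $k=T=36$ and $K=2$, and let $u\in\{\pm1\}^T$ with $\sum_iu_i=0$ label the two groups of rows and of columns. Put

$$
S^\star=\frac{\mathbf 1\mathbf 1^\top+uu^\top}{T^2},\qquad
S^\ddagger=\frac{\mathbf 1\mathbf 1^\top+\frac12uu^\top}{T^2}.
$$

The three smallest eigenvalues of $\mathrm{Lap}(S^\ddagger)$ are $0$, $1/(2T)$ and $1/T$. We may take $\xi_3=1/(2T)$ and $\epsilon=1/(\sqrt2\,T)$. The asserted bound is then $1/(4T)+1/\sqrt T=25/144$, whereas $\omega=1/4$. The gap in the original proof is that it treats $0$–$1$ indicators as unit eigenvectors.

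A valid substitute is $\omega\le\sqrt{kT/8}\;\epsilon$. For any admissible $S^\star$, the matrix $D=S^\ddagger-S^\star$ has entries summing to zero and agrees with $S^\ddagger$ outside $\mathcal G$. The two Laplacians have the same diagonal, so

$$
\omega\le\frac12\sum_{i,j}|D_{ij}|\le\frac{\sqrt{kT}}2\,\|D\|_F=\sqrt{\frac{kT}8}\;\big\|\mathrm{Lap}(S^\ddagger)-\mathrm{Lap}(S^\star)\big\|_F .
$$

Taking the infimum over $S^\star$ proves the substitute, and the example above attains equality.
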